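# Gaussian Approximation of the Extrinsic Mean of Reflection Shapes with Many Landmarks and No Eigenvalue Gap

Claude

*Autonomous unpublished manuscript*

**Abstract**

The extrinsic mean of reflection shapes of $k$ landmarks in $\mathbb R^m$ is a projection of the mean $\mu$ of their Schoenberg embedding. Its central limit theorem concerns a fixed distribution whose extrinsic mean is unique. We prove a finite-sample Gaussian approximation for linear statistics of the sample extrinsic mean that requires neither uniqueness nor any separation of the eigenvalues of $\mu$. Let $m$ be fixed, let $n$ be the sample size, and let $1/r>0$ be the $m$-th largest eigenvalue of $\mu$. Under a third moment condition, which implies $r=O(k)$, the error tends to zero whenever $r\log^{10}(nk)=o(\sqrt n)$. The error is measured on a scale set by the Gaussian model, which is $n^{-1/2}$ in the classical case. In general the mean of the Gaussian model is allowed a vanishing shift. The shift can be dropped when that model has a large gap, or, for statistics of bounded Frobenius norm, when the covariance is uniformly nondegenerate. For $m\ge2$, an example shows that the general approximation fails when $k$ is of order $\sqrt n$.

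## 1 Introduction

Landmark data arise in biology, medical imaging and computer vision, where usually only the shape of a configuration matters [14]. Shape spaces are not linear, so a mean shape is defined by minimizing an expected squared distance. If the distance comes from a Euclidean embedding, the minimizer is called the extrinsic mean, and it is the nearest-point projection of an ordinary mean [5]. For reflection shapes of $k$ landmarks in $\mathbb R^m$, one uses the Schoenberg embedding into the symmetric matrices [4, 11, 13].

Let $\mu$ and $\overline Y_n$ be the population and sample means of the embedded shapes, and let $\Pi$ be the projection onto the embedded shape space. Let $G$ be a centered Gaussian matrix with the covariance of one observation. Ding and Qi [11, Theorem 1] proved that, for a fixed distribution with a unique extrinsic mean,
$$\sqrt n\,\big(\Pi(\overline Y_n)-\Pi(\mu)\big)\xrightarrow{d}\Pi'(\mu)G. \tag{1}$$
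See also [4, 5]. Apart from a trivial case, uniqueness means that $\lambda_m(\mu)>\lambda_{m+1}(\mu)$. The proof linearizes $\Pi$, so it gives no information when this gap is comparable with the sampling noise.

Several results go beyond this setting. Strong laws hold for nonunique means [15], while uniformly accurate estimation near such means is impossible [17]. In fixed dimension, the effect of tied or nearly tied eigenvalues is classical [1, 19]. In growing dimension, Jirak and Wahl [18] obtain quantitative limit theorems for spectral projectors under a relative gap condition, and Bloemendal et al. [6] treat spiked models built from independent coordinates. The closest work known to us is by Dinh, Le and Ho [12]. They allow ties at effective rank $o(n)$, provided that the ties lie in a separated cluster of boundedly many eigenvalues and that quadratic forms concentrate. Their limit law for the leading eigenvector assumes eight-wise independent coordinates. Their results and ours do not contain each other.

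For arbitrary dependence, Brailovskaya and van Handel [8] compare the spectrum of a sum of independent matrices with that of a Gaussian matrix. Related first order results on eigenvectors appear in [2], and one-sided eigenvalue comparisons in [23]. Put $r=1/\lambda_m(\mu)$. In our setting, one error term in [8] is in general of order $r^{2/3}n^{-1/6}$, up to logarithms, relative to the scale $1/(r\sqrt n)$ of eigenvalue fluctuations. This is small only for $r=o(n^{1/4})$.

In this paper, we compare linear statistics of $\Pi(\overline Y_n)$ with those of $\Pi(\mu+G/\sqrt n)$, without linearizing $\Pi$. We assume only that $\lambda_m(\mu)>0$ and that the third moment condition (A) of Section 2 holds. Any number of eigenvalues may cluster at $\lambda_m(\mu)$, and the coordinates may be arbitrarily dependent. Theorem 1 gives the error bound
$$C\left(\frac{r\log^{10}(nk)}{\sqrt n}\right)^{1/8},$$
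where $C$ depends only on $m$ and the constant in (A). The statistics are compared on the scale $1/\Gamma$, where $\Gamma-1$ is the normalized expected gap of the Gaussian model, and a vanishing shift of the Gaussian mean is allowed. The theorem contains (1). For $m\ge2$, the order $\sqrt n$ for $r$ cannot be improved.

The proof uses smooth maxima and Gaussian interpolation, as in [8, 9, 10]. It recovers eigenvectors by differentiating eigenvalues, as in [2, 8]. Two further ingredients lead to the order $\sqrt n$. First, the low rank of the observations forces the eigenvalues of the Gaussian model to spread out, whatever its mean. Second, a high order difference formula recovers the fluctuations of the projection from eigenvalue sums alone.

Section 2 recalls the extrinsic mean and states our assumption. Section 3 constructs a smooth approximation of eigenvalue sums, and Section 4 proves a Gaussian comparison for them. The main theorem is proved in Section 5. The last section contains the example.

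**Notation.** Let $\mathcal S^p$ be the space of real symmetric $p\times p$ matrices, with $\langle A,B\rangle=\operatorname{tr}(AB)$.

- The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The Loewner order is $\preceq$.
- The eigenvalues of $Z\in\mathcal S^p$ are $\lambda_1(Z)\ge\dots\ge\lambda_p(Z)$. We put $h_j(Z)=\sum_{a\le j}\lambda_a(Z)$ and $h_0=0$.
- The first and second divided differences of a function $f$ are $f^{[1]}$ and $f^{[2]}$.
- The Lévy distance $d_L(\xi,\zeta)$ is the infimum of all $u>0$ such that $\mathbb P(\zeta\le x-u)-u\le\mathbb P(\xi\le x)\le\mathbb P(\zeta\le x+u)+u$ for every $x$.
- The constants $C,C_1,c_0,c_1,\dots$ are positive and depend only on $m$ and on the constant $K$ in (A). The value of $C$ may change from line to line, and the same convention applies to $O(\cdot)$.

## 2 The reflection shape space and its extrinsic mean

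Let $k\ge m+2$ and $p=k-1$. After centering and scaling, a configuration is represented by its preshape $\mathfrak X\in\mathbb R^{m\times p}$, with $\|\mathfrak X\|_F=1$. Its reflection shape is the orbit of $\mathfrak X$ under left multiplication by orthogonal matrices. The Schoenberg embedding $\mathfrak X\mapsto\mathfrak X^\top\mathfrak X$ identifies the reflection shape space with
$$\mathcal S^p_+(m)=\{Y\in\mathcal S^p\mid Y\succeq0,\ \operatorname{tr}Y=1,\ \operatorname{rank}Y\le m\}.$$
Let $\Pi(Z)$ be the set of points of $\mathcal S^p_+(m)$ nearest to $Z$ in the Frobenius norm.

Let $Y,Y_1,\dots,Y_n$ be i.i.d. in $\mathcal S^p_+(m)$, with mean $\mu$ and sample mean $\overline Y_n$. The extrinsic mean set is $\Pi(\mu)$, and the sample extrinsic mean set is $\Pi(\overline Y_n)$ [5]. When $Z$ is random, $\Pi(Z)$ stands for an arbitrary measurable selection.

By Ky Fan's principle, $h_j(Z)$ is the maximum of $\langle P,Z\rangle$ over orthogonal projectors $P$ of rank $j$. For $j=m$, we call a maximizer a *leading projector* of $Z$. It is a subgradient of the convex function $h_m$ at $Z$. Put $\theta(Z)=(h_m(Z)-1)/m$. The following is a case of [11, Proposition 2].

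**Proposition 1** *If $\lambda_m(Z)>\theta(Z)$, then $\Pi(Z)$ consists of the matrices $(Z-\theta(Z)I)P$, where $P$ is a leading projector of $Z$.*

If $\lambda_m(\mu)=0$, then almost surely all observations have their range in that of $\mu$. In this case $\Pi(\overline Y_n)=\overline Y_n$, and the ordinary central limit theorem applies. We therefore assume throughout that
$$\lambda:=\lambda_m(\mu)>0,$$
and put $r=1/\lambda$ and $\delta=\lambda_m(\mu)-\lambda_{m+1}(\mu)$. Since $\theta(\mu)\le0$, the extrinsic mean is unique exactly when $\delta>0$. Our only other standing assumption is that
$$\big(\mathbb E(v^\top Yv)^3\big)^{1/3}\le K\lambda\qquad\text{for all unit vectors }v\in\mathbb R^p. \tag{A}$$
It always holds with $K=r$. It implies $\lambda_1(\mu)\le K\lambda$, and hence $r\le Kp$.

For $B\in\mathcal S^p$, define
$$B_\mu=\tfrac12(B\mu+\mu B)-\theta(\mu)B.$$
Since $\|\mu-\theta(\mu)I\|\le1$, we have $\|B_\mu\|\le\|B\|$ and $\|B_\mu\|_F\le\|B\|_F$. The next lemma reduces a linear statistic of $\Pi$ to one of a leading projector.

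**Lemma 1** *Let $\|B\|\le1$. There is $B_0\in\mathcal S^p$ with $\|B_0\|_*\le2m$ such that the following holds. If $\|H\|<\lambda/2$ and $Y^*\in\Pi(\mu+H)$ corresponds to the leading projector $P$, then*
$$|\langle B,Y^*\rangle-\langle B_\mu,P\rangle-\langle B_0,H\rangle|\le C\|H\|\min\{1,\|H\|/\delta\},$$
*where the minimum is $1$ if $\delta=0$.*

**Proof.** We have $\lambda_m(\mu+H)>\lambda/2>\theta(\mu+H)$. Thus Proposition 1 gives
$$\langle B,Y^*\rangle=\langle B_\mu,P\rangle+\operatorname{tr}(BHP)-\big(\theta(\mu+H)-\theta(\mu)\big)\langle B,P\rangle .$$
Fix a leading projector $P_0$ of $\mu$. By the Davis–Kahan theorem [3, Chapter VII], $\|P-P_0\|_*\le C\min\{1,\|H\|/\delta\}$. By convexity, $m(\theta(\mu+H)-\theta(\mu))$ lies between $\langle P_0,H\rangle$ and $\langle P,H\rangle$. The claim follows with $B_0=\frac12(P_0B+BP_0)-m^{-1}\langle B,P_0\rangle P_0$. $\square$

We shall use the parameters
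$$\ell=\log(nk),\qquad \varepsilon=\Big(\frac{r\ell^6}{\sqrt n}\Big)^{1/4},\qquad \tau=\sqrt{\ell\varepsilon}=\Big(\frac{r\ell^{10}}{\sqrt n}\Big)^{1/8}.$$
In Sections 3 and 4, we assume that $\tau\le c_0$ for a sufficiently small $c_0$.

## 3 A smooth approximation of eigenvalue sums

Put $\beta=3\ell/\varepsilon$. Then $e^{-\beta\varepsilon}=(nk)^{-3}$ and $\beta r\le\sqrt n$. Define
$$F(x)=\frac{\log(1+e^{\beta x})}{\beta},\qquad f(x)=F'(x)=\frac1{1+e^{-\beta x}},\qquad \kappa(x)=\frac1{\sqrt{\varepsilon^2+x^2}}.$$
For an integer $j$ with $1\le j\le m+1$ and $j<p$, let
$$\phi_j(Z)=\min_{\nu\in\mathbb R}\{j\nu+\operatorname{tr}F(Z-\nu I)\}.$$
The minimizer $\nu(Z)$ is the unique solution of $\operatorname{tr}f(Z-\nu I)=j$, and it is smooth in $Z$. We write $X=Z-\nu(Z)I$ and $x_a=\lambda_a(X)$.

Given $U\succeq0$ with $\operatorname{tr}U\le3r$, let $\mathcal A(U)=\{A\in\mathcal S^p\mid -U\preceq A\preceq U\}$, and define
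$$\alpha(Z)=1+\langle U,f(X)\rangle+\frac{\langle U,f'(X)\rangle}{\operatorname{tr}f'(X)},\qquad \gamma(Z)=\frac{\alpha(Z)}{\varepsilon}+\langle U,\kappa(X)\rangle. \tag{2}$$

**Lemma 2** *The following hold for all $Z\in\mathcal S^p$ and $A\in\mathcal A(U)$.*

(i) *We have $h_j\le\phi_j\le h_j+C\varepsilon$. For $a>j$, we have $\kappa(x_a)\le C/(\lambda_j(Z)-\lambda_a(Z))$.*

(ii) *At $Z$, the derivatives satisfy*
$$|\phi_j'[A]|\le\alpha,\qquad|\phi_j''[A,A]|\le C\ell\alpha\gamma,\qquad|\phi_j'''[A,A,A]|\le C\ell^2\alpha\gamma^2.$$

(iii) *If $|t|\le n^{-1/2}$, then $\alpha(Z+tA)\le C\alpha(Z)$ and $\gamma(Z+tA)\le C\gamma(Z)$.*

**Proof.** (i) We have $x_+\le F(x)\le x_++\beta^{-1}e^{-\beta|x|}$. The lower bound on $\phi_j$ follows from $h_j(Z)\le j\nu+\operatorname{tr}(Z-\nu I)_+$. The upper bound follows by taking $\nu=\lambda_j(Z)+\varepsilon$.

The equation for $\nu(Z)$ gives
$$f(x_{j+1})\le\sum_{a>j}f(x_a)=\sum_{a\le j}f(-x_a)\le je^{-\beta x_j}.$$
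Also $f(x_{j+1})\ge\frac12e^{\beta\min\{x_{j+1},0\}}$. If $x_j+x_{j+1}>2\varepsilon$, then $x_j+\min\{x_{j+1},0\}>\varepsilon$, and these bounds give $(nk)^3<2j$, which is false. Hence $x_j+x_a\le2\varepsilon$ for $a>j$. Therefore $\varepsilon+|x_a|\ge(x_j-x_a)/2$, which proves (i).

(ii) Put $\omega=(nk)^{-3}$. We first show that, for $x\ge y\ge z$,
$$0\le f^{[1]}(x,y)\le7\ell f(x)\min\{\kappa(x),\kappa(y)\}+\beta\omega, \tag{3}$$
$$|f^{[2]}(x,y,z)|\le98\ell^2f(x)\kappa(y)\kappa(z)+2\beta^2\omega. \tag{4}$$
We have $0<f'\le\beta f$ and $|f''|\le\beta f'$, and $f'\le\beta\omega$ outside $[-\varepsilon,\varepsilon]$. Thus both bounds hold if the interval spanned by the arguments misses $[-\varepsilon,\varepsilon]$.

Suppose that this interval meets $[-\varepsilon,\varepsilon]$ and has length $d$. Each of its points $u$ satisfies $|u|\le\varepsilon+d$, and so
$$\min\{\beta,1/d\}\le7\ell\kappa(u).$$
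Now (3) follows from $f^{[1]}(x,y)\le f(x)\min\{\beta,1/d\}$. If $d\le1/\beta$, then (4) follows from $|f^{[2]}(x,y,z)|\le\beta^2f(x)$. If $d>1/\beta$, it follows from (3) and
$$|f^{[2]}(x,y,z)|\le\big(f^{[1]}(x,y)+f^{[1]}(y,z)\big)/d.$$

Let $\Phi=\operatorname{tr}F$, and work in an eigenbasis of $X$. By the Daleckii–Krein formulas [3, Chapters V and X], the derivatives of $\Phi$ at $X$ are
$$\Phi''[A,A]=\sum_{a,b}f^{[1]}(x_a,x_b)A_{ab}^2,\qquad \Phi'''[A,A,A]=2\sum_{a,b,c}f^{[2]}(x_a,x_b,x_c)A_{ab}A_{bc}A_{ca}.$$
Since $A\in\mathcal A(U)$, we have $|A_{ab}|\le(U_{aa}U_{bb})^{1/2}$. Using (3), (4), $\omega r^3\le1$ and $\beta\le3\ell\gamma$, we obtain
$$\Phi''[A,A]\le C\ell\alpha\gamma,\qquad|\Phi'''[A,A,A]|\le C\ell^2\alpha\gamma^2. \tag{5}$$

The derivative of $\nu$ in the direction $A$ is
$$\dot\nu=\frac{\Phi''[A,I]}{\Phi''[I,I]}=\frac{\langle A,f'(X)\rangle}{\operatorname{tr}f'(X)}.$$
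Thus $|\dot\nu|\le\min\{\alpha,\|A\|\}$, and $\bar A=A-\dot\nu I$ satisfies $\Phi''[\bar A,I]=0$. Differentiating along $Z+tA$ and using this orthogonality, we find
$$\phi_j'[A]=\langle A,f(X)\rangle,\qquad\phi_j''[A,A]=\Phi''[\bar A,\bar A],\qquad\phi_j'''[A,A,A]=\Phi'''[\bar A,\bar A,\bar A].$$
Since $0\le\Phi''[\bar A,\bar A]\le\Phi''[A,A]$, the first two bounds in (ii) follow.

For the third, note that $|(f')^{[1]}|\le\beta f^{[1]}$. Hence, for all $A_1,A_2\in\mathcal S^p$,
$$|\Phi'''[A_1,A_2,I]|\le\beta\,\Phi''[A_1,A_1]^{1/2}\Phi''[A_2,A_2]^{1/2}.$$
The Cauchy–Schwarz inequality also gives $\dot\nu^2\Phi''[I,I]\le\Phi''[A,A]$. Expanding $\bar A$ therefore yields
$$|\phi_j'''[A,A,A]|\le|\Phi'''[A,A,A]|+7\beta|\dot\nu|\Phi''[A,A].$$
As $\beta|\dot\nu|\le3\ell\gamma$, the claim follows from (5).

(iii) Let $q$ be one of $f$, $f'$ and $\kappa$. Then $\log q$ is $\beta$-Lipschitz, so $|q^{[1]}(x,y)|\le\beta(q(x)+q(y))$. Along $Z+tA$,
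$$\Big|\frac{d}{dt}\langle U,q(X)\rangle\Big|\le\sum_{a,b}|q^{[1]}(x_a,x_b)|U_{aa}U_{bb}+|\dot\nu|\,|\langle U,q'(X)\rangle|\le9\beta r\langle U,q(X)\rangle .$$
Likewise, $|\frac d{dt}\operatorname{tr}f'(X)|\le\beta\|\bar A\|\operatorname{tr}f'(X)\le6\beta r\operatorname{tr}f'(X)$. Since $\beta r\le\sqrt n$, integration proves (iii). $\square$

## 4 Gaussian comparison of eigenvalue sums

Let $G$ be a centered Gaussian element of $\mathcal S^p$ with the covariance of $Y$, independent of the sample. We rescale by setting
$$M=r\mu,\qquad\xi_i=r(Y_i-\mu),\qquad S=\frac1{\sqrt n}\sum_{i=1}^n\xi_i,\qquad S^\circ=S-\frac{\xi_1}{\sqrt n},\qquad W=rG.$$
Then $\operatorname{tr}M=r$, $\lambda_m(M)=1$ and $\|M\|\le K$. Condition (A) and Minkowski's inequality give
$$\|\langle rY,R\rangle\|_{L^3}\le K\operatorname{tr}R\qquad\text{for all }R\succeq0. \tag{6}$$

Moreover, $\operatorname{Var}(v^\top Wv)\le K^2$ for unit $v$. By Gaussian concentration and the Gaussian Poincaré inequality [7], every $\psi$ that is $1$-Lipschitz in the operator norm satisfies
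$$\mathbb P\big(|\psi(W)-\mathbb E\psi(W)|>x\big)\le2e^{-x^2/(2K^2)},\qquad\operatorname{Var}\psi(W)\le K^2. \tag{7}$$

Finally, $\|\xi_i\|\le r$ and $\|\mathbb E\xi_i^2\|\le Kr$. The matrix Bernstein and Gaussian series inequalities [22] give $\mathbb E\|W\|\le C\sqrt{r\ell}$. They also show that, with probability at least $1-(nk)^{-5}$,
$$\max\{\|S\|,\|S^\circ\|,\|W\|\}\le C\sqrt{r\ell}\le\sqrt n/40. \tag{8}$$

The next lemma bounds the number of eigenvalues just below $\lambda_j$. It uses the rank of the observations and needs no lower bound on their covariance.

**Lemma 3** *Let $1\le j\le m+1$ and $0<t\le1$. Let $Z=D+\sqrt t\,W$, where $D$ is deterministic and $\|D-\sqrt nM\|\le\sqrt n/10$. With probability at least $1-(nk)^{-3}$, we have $\|Z-\sqrt nM\|\le\sqrt n/8$ and*
$$\lambda_j(Z)-\lambda_{j+N}(Z)\ge c_1N\sqrt{\frac t{r\ell}}$$
*for every integer $N\ge C_1\ell\sqrt r$ such that $j+N\le p$ and $\lambda_{j+N}(Z)\ge\sqrt n/4$.*

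**Proof.** Suppose that $W$ satisfies (8), so that $\|Z-\sqrt nM\|\le\sqrt n/8$. Let $u_1,\dots,u_p$ be ordered orthonormal eigenvectors of $Z$. If $\lambda_a(Z)\ge\sqrt n/4$, then $u_a^\top Mu_a\ge1/8$. In particular, only $N\le8r$ can occur.

Let $\mathcal V$ be the span of $u_{j+1},\dots,u_{j+N}$, and let a subscript $\mathcal V$ denote compression to it. Let $W'$ be an independent copy of $W$, and write $\mathbb E'$ for expectation with $W$, and hence $\mathcal V$, held fixed. An independent observation $Y$ satisfies $\|Y_{\mathcal V}\|_F^2\ge(\operatorname{tr}Y_{\mathcal V})^2/m$, because its rank is at most $m$. Therefore
$$\mathbb E'\|W'_{\mathcal V}\|_F^2\ge\frac{(\operatorname{tr}M_{\mathcal V})^2}m-\|M_{\mathcal V}\|_F^2\ge\frac{N^2}{64m}-K^2N.$$
On the other hand, $\|W'_{\mathcal V}\|_F^2\le N\big(\lambda_1(W'_{\mathcal V})^2+\lambda_1(-W'_{\mathcal V})^2\big)$. These two eigenvalues have the same law, with nonnegative mean and variance at most $K^2$. If $C_1$ is large, it follows that
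$$\mathbb E'\lambda_1(W'_{\mathcal V})\ge c_2\sqrt N. \tag{9}$$

For $0<s\le1$, the matrix $Z_s=D+\sqrt t\,(\sqrt{1-s}\,W+\sqrt s\,W')$ has the same law as $Z$. Thus
$$\Delta_s(W)=\mathbb E'h_j(Z_s)-h_j(Z)$$
has mean zero, and it is $2j\sqrt t$-Lipschitz in the operator norm. By (7), $\Delta_s\le C\sqrt{t\ell}$ with probability at least $1-(nk)^{-5}$. We require this for each $s=c_3N/(r\ell)$ with $N\le\min\{p,8r\}$, where $c_3\le1/8$ is chosen below. Together with (8), the total failure probability is at most $(nk)^{-3}$.

Apply Ky Fan's principle to $Z_s$, using $u_1,\dots,u_{j-1}$ and a top eigenvector of $W'_{\mathcal V}$. By (9),
$$\Delta_s\ge-\big(\lambda_j(Z)-\lambda_{j+N}(Z)\big)-js\sqrt t\,\|W\|+c_2\sqrt{stN}.$$
With $s=c_3N/(r\ell)$, we conclude that
$$\lambda_j(Z)-\lambda_{j+N}(Z)\ge\sqrt t\Big[\big(c_2\sqrt{c_3}-Cc_3\big)\frac N{\sqrt{r\ell}}-C\sqrt\ell\Big].$$
Choose first $c_3$ small and then $C_1$ large. $\square$

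**Proposition 2** *Consider a finite sum*
$$L(H)=\sum_iw_i\,h_{j_i}(\sqrt nM+D_i+H)+\langle A_0,H\rangle,$$
*where $\sum_i|w_i|+\|A_0\|_*\le1$, $\|D_i\|\le\sqrt n/20$, $1\le j_i\le m+1$ and $\lambda_{j_i}(M)\ge1/2$. Then $d_L(L(S),L(W))\le C\varepsilon$.*

**Proof.** Terms with $j_i=p$ are constant, because $\operatorname{tr}S=\operatorname{tr}W=0$. We discard them. Let $\widetilde L$ be obtained by replacing each $h_{j_i}$ by $\phi_{j_i}$, so that $|\widetilde L-L|\le C\varepsilon$.

Let $\chi$ be a smooth function decreasing from $1$ to $0$ on an interval of length $\varepsilon$, with $|\chi^{(a)}|\le C\varepsilon^{-a}$ for $a\le3$. Put $\Psi=\chi\circ\widetilde L$. It suffices to prove
$$|\mathbb E\Psi(S)-\mathbb E\Psi(W)|\le C\varepsilon. \tag{10}$$

*Step 1: interpolation.* For $0<t<1$, put
$$H_t=\sqrt{1-t}\,S+\sqrt t\,W,\qquad H_t^\circ=\sqrt{1-t}\,S^\circ+\sqrt t\,W,\qquad b=\sqrt{(1-t)/n}.$$
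Thus $H_t=H_t^\circ+b\xi_1$. Let $\xi'=r(Y'-\mu)$, where $Y'$ is a further independent observation. The first three derivatives of $\Psi$ are bounded. Gaussian integration by parts, exchangeability and $\mathbb E\xi_1=0$ give
$$2\frac d{dt}\mathbb E\Psi(H_t)=\mathbb E\Psi''(H_t^\circ+b\xi_1)[\xi',\xi']-\int_0^1\mathbb E\Psi''(H_t^\circ+ub\xi_1)[\xi_1,\xi_1]\,du.$$
If $b$ is replaced by zero, the two terms cancel.

Put $U=r(Y_1+Y'+\mu)$. This matrix has trace $3r$ and is independent of $H_t^\circ$. The symmetric convex set $\mathcal A(U)$ contains $\xi_1$ and $\xi'$. By polarization,
$$\Big|\frac d{dt}\mathbb E\Psi(H_t)\Big|\le\frac C{\sqrt n}\,\mathbb E\sup_{0\le u\le1}\ \sup_{A\in\mathcal A(U)}\big|\Psi'''(H_t^\circ+ub\xi_1)[A,A,A]\big|. \tag{11}$$

*Step 2: the third derivative.* Let $\alpha_i$ and $\gamma_i$ be the quantities (2) for the index $j_i$ at $Z_i=\sqrt nM+D_i+H_t^\circ$. By Lemma 2(ii) and (iii), uniformly in $u$ and $A$, the first three derivatives of $\widetilde L$ are bounded, respectively, by
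$$C\sum_i|w_i|\alpha_i+\langle U,|A_0|\rangle,\qquad C\ell\sum_i|w_i|\alpha_i\gamma_i,\qquad C\ell^2\sum_i|w_i|\alpha_i\gamma_i^2.$$
Write $\|\cdot\|_3$ for the $L^3$ norm conditional on $H_t^\circ$. By (6), we have $\|\alpha_i\|_3\le C$ and $\|\langle U,|A_0|\rangle\|_3\le C$. Define
$$\Lambda_t^2=\varepsilon^{-2}+\sum_i|w_i|\,\|\gamma_i\|_3^2.$$
By the chain rule and Hölder's inequality, the right side of (11) is at most
$$\frac C{\sqrt n}\,\mathbb E\big(\varepsilon^{-3}+\varepsilon^{-2}\ell\Lambda_t+\varepsilon^{-1}\ell^2\Lambda_t^2\big)\le\frac{C\ell^2}{\varepsilon\sqrt n}\,\mathbb E\Lambda_t^2. \tag{12}$$

*Step 3: the size of $\gamma_i$.* Since $\kappa\le1/\varepsilon$, we always have $\|\gamma_i\|_3\le Cr/\varepsilon$. For a better bound, condition on $S^\circ$ and use (8). Outside an event of probability $2(nk)^{-3}$, the conclusion of Lemma 3 holds for $Z_i$ and $j_i$. In particular, $\lambda_{j_i}(Z_i)\ge3\sqrt n/8$.

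Let $X_i=Z_i-\nu(Z_i)I$. Split $\kappa(X_i)=R_1+R_2$, where $R_1$ corresponds to the eigenvalues of $Z_i$ that are at least $\sqrt n/4$. Lemma 2(i) gives $\|R_2\|\le C/\sqrt n$, and so $\langle U,R_2\rangle\le C$. Together with Lemma 3, it also gives
$$\operatorname{tr}R_1\le\frac{C\ell\sqrt r}\varepsilon+C\sqrt{\frac{r\ell}t}\sum_{N=1}^p\frac1N\le C\ell^{3/2}\sqrt r\Big(\frac1\varepsilon+\frac1{\sqrt t}\Big).$$
By (6), the last expression also bounds $\|\gamma_i\|_3$, after enlarging $C$. The exceptional event contributes at most $C\varepsilon^{-2}$ to $\mathbb E\|\gamma_i\|_3^2$. Summing over $i$ with the weights $|w_i|$, we get
$$\mathbb E\Lambda_t^2\le C\min\big\{r^2\varepsilon^{-2},\ \ell^3r(\varepsilon^{-2}+t^{-1})\big\}.$$
Splitting the integral at $t=1/r$ yields $\int_0^1\mathbb E\Lambda_t^2\,dt\le C\ell^4r\varepsilon^{-2}$. By (11) and (12), the left side of (10) is at most $C\ell^6r/(\varepsilon^3\sqrt n)=C\varepsilon$. $\square$

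## 5 The asymptotic analysis of the extrinsic mean

The scale of the approximation is determined by
$$\Gamma=1+\frac{\sqrt n}\lambda\,\mathbb E\Big[\lambda_m\Big(\mu+\frac G{\sqrt n}\Big)-\lambda_{m+1}\Big(\mu+\frac G{\sqrt n}\Big)\Big].$$
For a fixed distribution, $\Gamma/\sqrt n\to\delta/\lambda$. If $\delta=0$, then $\Gamma$ stays bounded.

For $B\in\mathcal S^p$ and $s\in\mathbb R$, define the statistic and its Gaussian counterpart by
$$T_n=\langle B,\Pi(\overline Y_n)\rangle,\qquad T(s)=\Big\langle B,\Pi\Big(\mu+\frac{G+s\lambda B_\mu}{\sqrt n}\Big)\Big\rangle.$$
Examples are the squared distances between landmarks of the sample mean shape.

**Theorem 1** *Suppose that $\lambda=\lambda_m(\mu)>0$ and that (A) holds. Put $r=1/\lambda$ and $\tau=(r\log^{10}(nk)/\sqrt n)^{1/8}$. There is a constant $C$, depending only on $m$ and $K$, such that the following hold for all $n\ge1$, $k\ge m+2$ and $\|B\|\le1$.*

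(i) *For every $x\in\mathbb R$,*
$$\mathbb P\Big(T(\tau)\le x-\frac{C\tau}\Gamma\Big)-C\tau\ \le\ \mathbb P(T_n\le x)\ \le\ \mathbb P\Big(T(-\tau)\le x+\frac{C\tau}\Gamma\Big)+C\tau. \tag{13}$$

(ii) *If $\Gamma\ge\log(nk)$, then $d_L(\Gamma T_n,\Gamma T(0))\le C\tau^2$.*

**Proof.** By enlarging $C$, we may assume that $\tau\le c_0$. Weyl's inequality and $\delta\le\lambda$ give
$$|\Gamma-\sqrt n\,\delta/\lambda|\le C\sqrt{r\ell},\qquad\Gamma\le2\sqrt n. \tag{14}$$

Let $E$ be either $S$ or $W+sB_\mu$ with $|s|\le1$. Then $T_n$ and $T(s)$ are the values of $\langle B,\Pi(\mu+H)\rangle$ at $H=\lambda E/\sqrt n$. On the event (8), we have $\|H\|\le C\lambda\sqrt{r\ell/n}<\lambda/2$. By (14),
$$\Gamma\|H\|\min\{1,\|H\|/\delta\}\le\frac{\sqrt n\,\|H\|^2}\lambda+C\sqrt{r\ell}\,\|H\|\le\frac{C\ell}{\sqrt n}.$$
Write $g(E)=\langle B_\mu,P\rangle$, where $P$ is the selected leading projector of $\sqrt nM+E$. On the event (8), Lemma 1 gives
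$$\langle B,\Pi(\mu+H)\rangle=g(E)+\frac\lambda{\sqrt n}\langle B_0,E\rangle+O\Big(\frac\ell{\Gamma\sqrt n}\Big). \tag{15}$$

*Case 1: $\Gamma<\ell$.* The last two terms in (15) are then $O(\tau/\Gamma)$. Define
$$L_\pm(E)=\pm\frac{h_m(\sqrt nM+E\pm\tau B_\mu)-h_m(\sqrt nM+E)}\tau.$$
By convexity, for all choices of leading projectors,
$$g(E-\tau B_\mu)\le L_-(E)\le g(E)\le L_+(E)\le g(E+\tau B_\mu). \tag{16}$$
Apply Proposition 2 to $\tau L_-/2$. It gives
$$\mathbb P(g(S)\le x)\le\mathbb P(L_-(S)\le x)\le\mathbb P\big(g(W-\tau B_\mu)\le x+C\varepsilon/\tau\big)+C\varepsilon.$$
Since $\varepsilon/\tau=\tau/\ell\le\tau/\Gamma$, the upper bound in (13) follows from (15). The lower bound follows in the same way from $L_+$.

*Case 2: $\Gamma\ge\ell$.* We first claim that, for both $E=S$ and $E=W$,
$$\lambda_m(\sqrt nM+E)-\lambda_{m+1}(\sqrt nM+E)\ge\Gamma/2 \tag{17}$$
with probability at least $1-C\varepsilon$.

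If $\lambda_{m+1}(M)<1/2$, then $\delta/\lambda>1/2$, and the claim follows from (8) and (14). Suppose instead that $\lambda_{m+1}(M)\ge1/2$. For $E=W$, the gap has mean $\Gamma-1$. By (7), it is at least $3\Gamma/4$ with probability at least $1-C/n$. The gap equals $2h_m-h_{m-1}-h_{m+1}$, so Proposition 2 transfers this bound to $S$. This proves the claim.

Suppose that (17) holds, and put $Z=\sqrt nM+E$. Consider the union of the discs of radius $\Gamma/4$ about $\lambda_1(Z),\dots,\lambda_m(Z)$. For complex $t$ with $|t|\le\Gamma/8$, the resolvent of $Z+tB_\mu$ has norm at most $8/\Gamma$ on the boundary of this union. The corresponding Riesz projector $P(t)$ is analytic, has rank $m$, and satisfies $\|P(t)\|\le2m$. For real $t$, it is the leading projector of $Z+tB_\mu$. Hence $\psi(t)=h_m(Z+tB_\mu)$ extends analytically to this disc of values $t$, with
$$\psi'(t)=\operatorname{tr}(B_\mu P(t)),\qquad|\psi'(t)|\le2m^2,\qquad\psi'(0)=g(E).$$

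Put $\rho=\Gamma/40$ and $N=\lceil2\ell\rceil$. Bernstein's inequality states that $|q'(0)|\le(N/\rho)\max_{[-\rho,\rho]}|q|$ for real polynomials $q$ of degree at most $N$. By finite-dimensional duality, there are finitely many deterministic points $t_i\in[-\rho,\rho]$ and weights $w_i$ such that, for all these polynomials,
$$q'(0)=\sum_iw_iq(t_i),\qquad\sum_i|w_i|\le N/\rho.$$
By Cauchy's estimates on $|t|=2\rho$, the Taylor polynomial of $\psi$ of degree $N$ differs from $\psi$ by at most $C\rho2^{-N}$ on $[-\rho,\rho]$. Therefore
$$\Big|g(E)-\sum_iw_ih_m(\sqrt nM+t_iB_\mu+E)\Big|\le CN2^{-N}\le\frac{C\ell}n. \tag{18}$$

Define
$$L(E)=\Gamma\sum_iw_ih_m(\sqrt nM+t_iB_\mu+E)+\frac{\Gamma\lambda}{\sqrt n}\langle B_0,E\rangle.$$
By (15) and (18), outside an event of probability $C\varepsilon$,
$$\Gamma T_n=L(S)+O(\ell/\sqrt n),\qquad\Gamma T(0)=L(W)+O(\ell/\sqrt n).$$
By (14), we have $\rho\le\sqrt n/20$, and $L/(C\ell)$ satisfies the hypotheses of Proposition 2. Hence
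$$d_L(\Gamma T_n,\Gamma T(0))\le C\ell\varepsilon=C\tau^2,$$
which is (ii).

Finally, (14), (15) and (16) show that, on the event (8),
$$T(-\tau)\le T(0)+C\tau/\Gamma,\qquad T(\tau)\ge T(0)-C\tau/\Gamma.$$
Thus (ii) implies (13) in this case as well. $\square$

Theorem 1 contains (1). For a fixed distribution with $\delta>0$, take $K=r$. Then $\tau\to0$ and $\Gamma/\sqrt n\to\delta/\lambda$. The differentiability of $\Pi$ at $\mu$ gives
$$\sqrt n\big(T(0)-\langle B,\Pi(\mu)\rangle\big)\to\langle B,\Pi'(\mu)G\rangle.$$
Part (ii) and the Cramér–Wold device now yield (1).

More generally, fix $\lambda_0>0$. Then (A) holds with $K=1/\lambda_0$ for every distribution with $\lambda_m(\mu)\ge\lambda_0$. Hence (13) holds uniformly over all these distributions, and its error vanishes as long as $\log^{10}(nk)=o(\sqrt n)$.

Some allowance such as the shift in (13) is needed in general. If a tie persists in both models, the two selections from the mean sets may differ. The shift can be removed when the covariance is nondegenerate.

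**Corollary 1** *Under the assumptions of Theorem 1, suppose also that*
$$\operatorname{Var}\langle A,Y\rangle\ge K^{-1}\lambda^2\|A\|_F^2\qquad\text{for all }A\in\mathcal S^p\text{ with }\operatorname{tr}A=0. \tag{B}$$
*Then, whatever the value of $\Gamma$, we have $d_L(\Gamma T_n,\Gamma T(0))\le C\tau$ for all $\|B\|_F\le1$.*

*In particular, suppose that the preshape has a density between two fixed positive constants with respect to the uniform distribution. Then this distance tends to zero, uniformly over such densities and such $B$, whenever $k\log^{10}n=o(\sqrt n)$.*

**Proof.** By (B), $G$ has a density on the traceless matrices. Thus the matrices defining $T(s)$ have simple eigenvalues almost surely, and their projections are single points. Adding a multiple of $I$ does not change $\Pi$, so we may replace $B_\mu$ by its traceless part, whose Frobenius norm is at most one. By (B), shifting $G$ by $s\lambda$ times this matrix changes its law by at most $\sqrt K|s|$ in total variation. The first claim now follows from (13).

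For a uniform preshape, $\mu=I/p$ and $\mathbb E(v^\top Yv)^3\le15/p^3$ for unit $v$. For traceless $A$,
$$\operatorname{Var}\langle A,Y\rangle=\frac{2\|A\|_F^2}{p(mp+2)}.$$
A density bounded above and below changes the eigenvalues of $\mu$, these moments and these variances by bounded factors only. Hence $r$ is of order $k$, and (A) and (B) hold with a fixed $K$. $\square$

The exponents $1/8$ and $10$ in $\tau$ have not been optimized. Also, Theorem 1 does not resolve statistics whose fluctuations are much smaller than $1/\Gamma$.

## 6 An example on the number of landmarks

We finally show that, for $m\ge2$, the condition $\tau\to0$ in Theorem 1 is optimal up to the logarithmic factor.

**Proposition 3** *Let $m\ge2$, and let $k=k_n$ satisfy $k/n\to0$ and $\liminf k/\sqrt n>0$. For all large $n$, there are distributions satisfying (A) with $K=3$ and $r/k\to1$, and matrices $B$ with $\|B\|=1$, such that for every sequence $s_n\to0$,*
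$$T_n\to0\qquad\text{and}\qquad T(s_n)\to\frac{m-1}m\qquad\text{in probability}.$$
*In particular, (13) cannot hold with $\tau$ replaced by any sequence tending to zero.*

**Proof.** Put $d=k-m$, and let $\zeta$ be uniform on $\{-1,1\}^d$. Define
$$a=1+2\sqrt{\frac dn}+\frac d{2n},\qquad b=\frac1{d+(m-1)a},\qquad Y=b\begin{bmatrix}aI_{m-1}&0\\0&\zeta\zeta^\top\end{bmatrix}.$$
Then $Y\in\mathcal S^p_+(m)$, $\mu=b\operatorname{diag}(aI_{m-1},I_d)$ and $\lambda=b$. For unit $v\in\mathbb R^d$, we have $\mathbb E(v^\top\zeta)^6\le15$, so (A) holds with $K=3$ for large $n$. Let $B=\operatorname{diag}(I_{m-1},0)$.

We use two published edge limits. The first concerns the sample covariance matrix $n^{-1}\sum_i\zeta_i\zeta_i^\top$. When $d\to\infty$ and $d/n\to0$, each of its $m$ largest eigenvalues equals
$$\big(1+\sqrt{d/n}\big)^2+O_{\mathbb P}(n^{-1/2}d^{-1/6});$$
see [16, 20]. Since $d/n$ is at least of order $n^{-1/2}$, all $m$ of them exceed $a$ with probability tending to one. The leading projector of $\overline Y_n$ is then supported on the lower block, and $T_n=0$.

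Next, $G=b\operatorname{diag}(0,W_0)$, where $W_0$ is symmetric, with zero diagonal and independent standard normal entries above it. The second edge limit [21] gives $\lambda_1(W_0)=2\sqrt d+O_{\mathbb P}(d^{-1/6})$.

Let $Z=\mu+(G+s_n\lambda B_\mu)/\sqrt n$. The upper block of $Z/b$ is $(a+o(n^{-1/2}))I_{m-1}$. The largest eigenvalue of its lower block is $1+2\sqrt{d/n}+o_{\mathbb P}(n^{-1/2})$. With probability tending to one, the range of the leading projector of $Z$ therefore contains the whole upper block. Since $\|Z\|\to0$ and $\theta(Z)\to-1/m$ in probability, Proposition 1 gives $T(s_n)\to(m-1)/m$.

The upper bound in (13) consequently fails at $x=0$. $\square$

This example has a degenerate covariance. It does not settle whether the order $\sqrt n$ is optimal under (B), or for $m=1$.
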